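# Aggregating estimating equations over inhomogeneous cells

Claude

*Autonomous unpublished manuscript*

The aggregated estimating equation (AEE) method of Lin and Xi saves one estimate and one derivative matrix for each cell of a data cube. When the cells have different parameters, its aggregation formula generally fails to approximate the estimate from the pooled raw data. We ask whether the saved statistics determine that estimate anyway. We study quasi-likelihood estimation in fixed dimension $p$, with an analytic mean function, sub-exponential errors, and bounded covariates that have the same unknown distribution in every cell. Our estimator regresses the saved matrices on the saved estimates and integrates the fit.

Take $K\asymp n^\gamma$ cells of size $n$, with $0<\gamma<3$, and let $N=nK$. Suppose that the cell parameters fill a connected Lipschitz domain with a density bounded above and below, and that the pooled parameter is an interior point. Then the error is $O_p(\sqrt{r_N/N})$, where $r_N$ is $1$, $\log\log N$ or $(\log N)^{p-2}$ according as $p=1$, $p=2$ or $p\ge3$. For logistic regression with a nonzero pooled parameter, no rule based on the saved statistics has a better worst-case rate. In the same model, apart from cases related to its sign symmetry, a gap in the set of cell parameters costs a power of $N$. If that set is finite and omits the pooled parameter, no rule is consistent.

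Keywords and phrases: Data cube, Estimating equation, Aggregation, Heterogeneity, Quasi-likelihood, Minimax rate.

## 1. INTRODUCTION

A data cube answers queries about unions of base cells from statistics saved for each cell. For least squares the answer is exact, whether or not the cells follow the same regression model [2]. Lin and Xi [11] extended this scheme to nonlinear estimating equations (EE). They save the root and the derivative of each cell's equation, and they aggregate by adding the linearized equations. Their theory needs a parameter common to all cells, and they advise against aggregation once a change is detected. But cells are defined by attributes such as place and time, and these often affect the parameter. An analyst who requests the fit for a country wants the value that the raw data would give, even if the cities differ. Can that value be recovered after the raw data are gone?

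Several lines of work come close to this question. Liu and Ihler [12] showed that Kullback–Leibler averaging reproduces the pooled maximum likelihood estimate in a full exponential family. Its regression counterpart, ReBoot [18], has bias $O(n^{-2})$ up to logarithms when the cells are homogeneous and the covariate distribution is known. Generalized meta-analysis obtains covariate information from a reference sample [10] or from covariate covariance matrices [14]. Reported information matrices have also been used to check models for the covariate distribution [20]. The AEE formula reappears in machine learning as Fisher merging [13], and its error on heterogeneous data has been bounded for very wide networks, whose local solutions are close together [8]. Guerre and Wang [6] analyze weighted averages of many heterogeneous estimates. We know of no result that recovers the pooled EE estimate from the AEE statistics when the cell parameters stay apart and the covariate distribution is unknown.

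Our starting point is that heterogeneity supplies information. If the cells share a covariate distribution, their saved matrices are noisy values of one derivative, observed at different points. We estimate this derivative and integrate it. We then prove upper bounds for the resulting estimator, and lower bounds for all rules that use the saved statistics. In logistic regression, two parameter values can make aggregation impossible, while a continuum of values permits it at nearly the parametric rate. In the latter case we find the exact rate.

Some ingredients are familiar. Derivative data give parametric rates in one dimension [7], analytic function classes produce logarithmic losses [5], and effective resistance governs related estimation problems on graphs [3]. The lower bounds need more than these facts. The saved statistics are exact real numbers, so we must control all the information in their joint distribution.

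Section 2 reviews aggregation with a known covariate distribution, and Section 3 defines our estimator. Section 4 gives its asymptotic properties, and Section 5 the lower bounds. Section 6 discusses data cubes and data streams, and Section 7 concludes. The Appendix contains the proofs.

## 2. AGGREGATION FOR A KNOWN COVARIATE DISTRIBUTION

Consider $N=nK$ independent observations $(y_{ki},x_{ki})$, $k=1,\dots,K$, $i=1,\dots,n$, identically distributed within each cell $k$. The covariates have distribution $P$ on $\mathbb R^p$, and

$$y_{ki}=\mu(x_{ki}^T\beta_k)+\varepsilon_{ki},\qquad E(\varepsilon_{ki}\mid x_{ki})=0 .$$

As in [11], cell $k$ is replaced by the pair $(\hat\beta_k,A_k)$ defined by

$$\sum_{i=1}^n[y_{ki}-\mu(x_{ki}^T\hat\beta_k)]x_{ki}=0,\qquad A_k=\sum_{i=1}^n\dot\mu(x_{ki}^T\hat\beta_k)x_{ki}x_{ki}^T. \tag{1}$$

A cell whose equation has no unique root records only that fact.

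A *cube* is a nonempty set $S\subseteq[K]=\{1,\dots,K\}$. We write $N_S=n|S|$, and $\operatorname{ave}_S$ for an average over $k\in S$. The subscript of $\operatorname{ave}$ is omitted when $S=[K]$. Let $\hat\beta_S$ solve the quasi-likelihood equation for all the raw data in $S$. For a measure $Q$, define

$$g_Q(b)=\int x\,\mu(x^Tb)\,dQ(x),\qquad H_Q(b)=\nabla g_Q(b)=\int xx^T\dot\mu(x^Tb)\,dQ(x),$$

and put $g=g_P$, $H=H_P$. Then $\hat\beta_S$ estimates the *pooled parameter* $\beta_S$, defined by

$$g(\beta_S)=\operatorname{ave}_S\,g(\beta_k). \tag{2}$$

The AEE estimator $(\sum_SA_k)^{-1}\sum_SA_k\hat\beta_k$ has a different target. For example, if $x\equiv1$ and $\mu(t)=e^t$, it estimates $\operatorname{ave}_S(\beta_ke^{\beta_k})/\operatorname{ave}_Se^{\beta_k}$. By Jensen's inequality this exceeds $\beta_S=\log\operatorname{ave}_Se^{\beta_k}$ unless the $\beta_k$ in $S$ coincide.

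If $P$ were known, we could substitute $\hat\beta_k$ for $\beta_k$ in (2). This is the rule of [12, 18]. It needs $g$ only up to an additive constant, so knowledge of $H$ would be enough.

## 3. THE IEE ESTIMATOR

By (1), $A_k/n$ is a noisy observation of $H(\hat\beta_k)$. Given a class $\mathcal G$ of maps from $\mathbb R^p$ to $\mathbb R^p$, we compute the *integrated estimating equation* (IEE) estimator as follows. Matrices carry the Frobenius norm throughout.

1. **Compression.** Save $(\hat\beta_k,A_k)$ for each cell, as in the AEE method.
2. **Integration.** Using all $K$ cells, find $\hat g\in\mathcal G$ that minimizes $\sum_k\|A_k/n-\nabla\hat g(\hat\beta_k)\|^2$.
3. **Aggregation.** For a cube $S$, let $\check\beta_S$ be a zero of
$$\Psi_S(b)=\hat g(b)-\operatorname{ave}_S\,\hat g(\hat\beta_k). \tag{3}$$
If there are several zeros, find the $\hat\beta_j$, $j\in[K]$, that minimizes $\|\Psi_S(\hat\beta_j)\|$, and take the zero nearest to it.

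We use two classes. Fix $\lambda\in(0,1/p)$, and let $\mathcal P$ be the set of distributions $Q$ on the closed unit ball with $\int xx^TdQ\ge\lambda I_p$.

- The *mixture fit* takes $\mathcal G=\{g_Q:Q\in\mathcal P\}$. This is a convex problem over a weakly compact set, with no smoothing parameter.
- The *polynomial fit* takes all polynomial maps of degree at most $d$. This is linear least squares.

Under the conditions of the theorems below, all the estimators exist with probability tending to one.

## 4. ASYMPTOTIC PROPERTIES

Theorem 4.1 gives consistency for all cubes at once, and Theorem 4.2 gives rates and limit distributions. We let $n,K\to\infty$. The dimension $p$, the function $\mu$ and the constants below are fixed. The $\beta_k$, the distribution $P$ and the error distributions may vary with $n$.

(C1) The function $\mu$ is real analytic on $\mathbb R$, and $\dot\mu>0$.

(C2) The covariate distribution $P$ belongs to $\mathcal P$.

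(C3) For some constant $M$, $E[\exp(|\varepsilon_{ki}|/M)\mid x_{ki}]\le2$.

(C4) The $\beta_k$ are nonrandom and lie in the compact support $\Theta$ of a fixed distribution $\Pi$. The Wasserstein-1 distance between their empirical distribution and $\Pi$ is $O(K^{-c})$ for some $c>0$.

(C5) The set $\Theta$ is the closure of a bounded connected Lipschitz domain, and $\Pi$ has a density bounded away from zero and infinity on $\Theta$.

Condition (C1) covers logistic and Poisson regression. Condition (C4) holds almost surely for independent draws from $\Pi$. It also holds when $\beta_k$ is a Lipschitz function of cell attributes that range over a regular grid. Condition (C5) is needed only for Theorem 4.2.

**Theorem 4.1.** *Assume* (C1)–(C4) *and $\log K=o(n)$. Suppose that no nonzero real analytic function on $\mathbb R^p$ vanishes on all of $\Theta$. Then the mixture fit satisfies*

$$\max_S\big(\|\check\beta_S-\hat\beta_S\|+\|\check\beta_S-\beta_S\|\big)=o_p(1),$$

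*where the maximum is over all $2^K-1$ cubes. If also $K\asymp n^\gamma$ for some $\gamma>0$, and $\Pi$ is at least a positive multiple of Lebesgue measure on some ball, then the maximum is $O_p(N^{-\theta})$ for some $\theta>0$.*

The condition on $\Theta$ holds for every set of positive volume. For $p=1$ it holds for every infinite compact set. No connectedness is required.

For the next theorem, define

$$r_N=\begin{cases}1,&p=1,\\ \log\log N,&p=2,\\ (\log N)^{p-2},&p\ge3,\end{cases}$$

and

$$\Sigma_S=\operatorname{ave}_SE(\varepsilon_{k1}^2x_{k1}x_{k1}^T),\qquad V_S=\operatorname{ave}_S\operatorname{Cov}_P\big(x[\mu(x^T\beta_k)-\mu(x^T\beta_S)]\big).$$

**Theorem 4.2.** *Assume* (C1)–(C5) *and $K\asymp n^\gamma$ with $0<\gamma<3$. Use the polynomial fit with $d=\lceil C_0\log N\rceil$, where $C_0$ is a sufficiently large constant. Let $S$ be a nonrandom sequence of cubes such that, for some $\delta>0$, the ball of radius $\delta$ about $\beta_S$ lies in $\Theta$.*

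*(1) Both $\check\beta_S-\beta_S$ and $\check\beta_S-\hat\beta_S$ are $O_p\big(N_S^{-1/2}+\sqrt{r_N/N}\big)$.*

*(2) If $|S|\,r_N=o(K)$ and the eigenvalues of $\Sigma_S$ are bounded away from zero, then*

$$\sqrt{N_S}\,\Sigma_S^{-1/2}H(\beta_S)(\check\beta_S-\beta_S)\xrightarrow{d}\mathcal N(0,I_p).$$

*For the raw-data estimator $\hat\beta_S$, the same limit holds with $\Sigma_S+V_S$ in place of $\Sigma_S$.*

In part (2), the asymptotic covariance of the IEE estimator is never larger than that of the estimator computed from the cube's raw data. The extra term $V_S$ is the usual effect of random covariates in a misspecified model [1]. The cells outside $S$ remove it, much as unlabeled data do in semi-supervised estimation [9]. For comparison with the range $\gamma<3$, the theory of [11] for homogeneous cells requires $\gamma<1/3$. The exponent $3$ is reached in [18] for homogeneous cells and known $P$.

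Consistency also survives random differences between the covariate distributions of the cells.

**Proposition 4.3.** *Let cell $k$ have covariate distribution $P^{(k)}$, where the $P^{(k)}$ are independent draws from one fixed distribution on $\mathcal P$. Given these draws, keep the other assumptions of the first part of Theorem 4.1. Then the mixture fit satisfies $\check\beta_{[K]}-\hat\beta_{[K]}=o_p(1)$.*

## 5. LOWER BOUNDS FOR LOGISTIC REGRESSION

In this section the responses are binary, $\mu(t)=e^t/(1+e^t)$, and the cube is $[K]$. Let $P_0$ have an infinitely differentiable density $p_0$ supported in the unit ball, with $p_0(0)>0$ and $\int xx^TdP_0>\lambda I_p$. Define $\beta^*$ by $g_{P_0}(\beta^*)=\int g_{P_0}\,d\Pi$. It is the limit of $\beta_{[K]}$ under $P_0$.

A *rule* $T$ is any measurable function of the $K$ saved pairs. It may even use the true $\beta_1,\dots,\beta_K$. We call $a_N$ a *lower rate* if there are a constant $c>0$ and distributions $P_1=P_{1,n}\in\mathcal P$ such that every sequence of rules satisfies

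$$\liminf_{n\to\infty}\ \max_{P\in\{P_0,P_1\}}\Pr\nolimits_P\big(\|T-\beta_{[K]}\|\ge c\,a_N\big)\ge\tfrac13 .$$

**Theorem 5.1.** *Assume* (C4) *and $K\asymp n^\gamma$ for some $\gamma>0$.*

*(1) If $\Theta$ is finite and $\beta^*\notin\Theta\cup(-\Theta)\cup\{0\}$, then $a_N=1$ is a lower rate.*

*(2) If $\Theta^*=\Theta\cup\{\beta^*\}$ is disconnected and disjoint from $-\Theta^*$, then $N^{-1/2+\theta'}$ is a lower rate for some $\theta'>0$.*

*(3) If $\Pi$ has a bounded density and $\beta^*\neq0$, then $\sqrt{r_N/N}$ is a lower rate.*

*In (2) and (3), $P_1\to P_0$ in total variation. Whenever $\sqrt N a_N\to\infty$, the conclusion also holds with $\hat\beta_{[K]}$ in place of $\beta_{[K]}$.*

The conditions involving signs arise because $\dot\mu$ is even, so a cell at $b$ also reveals $H(-b)$. Part (1) applies, for example, when $p=1$ and $\Theta$ consists of two positive numbers. Part (2) shows that Theorem 4.2 can fail if $\Theta$ is disconnected or if the pooled parameter lies outside $\Theta$.

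Now suppose that (C5) holds, $\gamma<3$, and $\beta^*$ is a nonzero interior point of $\Theta$. Theorem 4.2 allows $P$ to vary with $n$, so it holds uniformly over a small total variation neighborhood of $P_0$ in $\mathcal P$. Together with part (3), it shows that the minimax rate over this neighborhood is exactly $\sqrt{r_N/N}$. The raw data give the rate $N^{-1/2}$. Thus compression preserves the parametric rate here if and only if $p=1$.

The factor $r_N$ has a physical reading. Analyticity resolves $g$ on the scale $1/\log N$. The resistance between a ball of that radius and the rest of a $p$-dimensional conductor has order $r_N$.

Our last result shows that some restriction on the covariate distributions is necessary.

**Theorem 5.2.** *Assume* (C4), *$K\asymp n^\gamma$ for some $\gamma>0$, $\beta^*\ne0$ and $\Theta\not\subseteq\{\beta^*,-\beta^*\}$. If each cell may have its own covariate distribution in $\mathcal P$, then no rule satisfies $T-\hat\beta_{[K]}=o_p(1)$ for all choices of these distributions.*

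## 6. APPLICATIONS: DATA CUBES AND DATA STREAMS

### 6.1 Application to data cubes

The IEE estimator can be applied to an existing AEE cube, because it needs no additional statistics. The integration step is done once, and each query then solves $p$ equations. For logistic and Poisson regression, $\Sigma_S=\operatorname{ave}_SH(\beta_k)$, which is estimated by $\sum_SA_k/N_S$. The matrix $H(\beta_S)$ is estimated by $\nabla\hat g(\check\beta_S)$. For the cubes covered by Theorem 4.2(2), confidence regions can therefore be computed from the saved statistics alone.

### 6.2 Application to data streams

Abrupt and gradual changes have different consequences. Take logistic regression with one positive coefficient and $K\asymp n^\gamma$, $0<\gamma<3$. If the coefficient moves at constant speed between two values, Theorem 4.2 recovers the fit to the whole stream with error $O_p(N^{-1/2})$. If it jumps between the same values halfway through the stream, Theorem 5.1(1) shows that no rule recovers that fit consistently. In the second case more statistics must be saved at the compression step.

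## 7. CONCLUSIONS AND DISCUSSIONS

The statistics saved by the AEE method can support aggregation over inhomogeneous cells, even though the AEE formula does not. When the cells share a covariate distribution, the attainable accuracy depends on the geometry of the set of cell parameters. For logistic regression we have identified cases of impossibility, of polynomial loss, and of a nearly parametric exact rate.

The results have limits. They are asymptotic and concern fixed $p$, and we have not studied finite-sample performance. Theorem 4.2 requires the parameters to vary in all $p$ directions. For disconnected $\Theta$, Theorems 4.1 and 5.1(2) bound the best rate between two powers of $N$ but do not determine the exponent. Finally, the upper bounds allow an intercept, while the lower bounds use covariates with a density on $\mathbb R^p$.

## APPENDIX A. PROOFS

The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $n$, $k$, $S$ or $P$. Let $\mathbb P_k$ be the empirical covariate distribution of cell $k$, and put

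$$g_k=g_{\mathbb P_k},\qquad H_k=H_{\mathbb P_k},\qquad U_k=H_k(\beta_k)-H(\beta_k),\qquad e_k=\frac1n\sum_i x_{ki}\varepsilon_{ki}.$$

Then (1) reads

$$g_k(\hat\beta_k)-g_k(\beta_k)=e_k,\qquad A_k=nH_k(\hat\beta_k). \tag{4}$$

Let $\rho=n^{-1/2}\log n$, and define $\mathcal P'$ like $\mathcal P$ with $\lambda/2$ in place of $\lambda$.

**Lemma A.1.** *There is a closed ball $B$ about the origin with the following properties for every $Q\in\mathcal P'$.*

*(1) If $v$ lies in the convex hull of $g_Q(\Theta)$, then $g_Q(b)=v$ has a unique solution $b_0$, and $B$ contains the unit ball about $b_0$.*

*(2) On $B$ we have $H_Q\ge cI_p$. If $\Psi$ is continuous and $\sup_B\|\Psi-g_Q+g_Q(b_0)\|\le\epsilon\le c$, then $\Psi$ has a zero within $\epsilon/c$ of $b_0$.*

*Proof.* Since $H_Q$ is positive definite, $g_Q$ is injective. For $\beta\in\Theta$, strict monotonicity of $\mu$ gives $x^Tb\,[\mu(x^Tb)-\mu(x^T\beta)]\ge c|x^Tb|-C$. Also $|x^Tb|\ge(x^Tb)^2/\|b\|$. Hence $b^T[g_Q(b)-v]\ge c\|b\|-C$.

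A continuous vector field that nowhere points inward on a sphere has a zero in the enclosed ball, by Brouwer's theorem. This proves (1). The bound on $H_Q$ holds because $\dot\mu$ is bounded below on compact sets. Applying Brouwer's theorem on the sphere of radius $\epsilon/c$ about $b_0$ completes the proof of (2). □

**Lemma A.2.** *(1) For $0<t\le1$, with probability at least $1-Ce^{-cnt^2}$, we have $\mathbb P_k\in\mathcal P'$, the estimate $\hat\beta_k$ exists, and $\|\hat\beta_k-\beta_k\|\le C\|e_k\|\le t$.*

*(2) Let $b_k=\hat\beta_k$ on this event with $t=\rho$, and let $b_k=\beta_k$ otherwise. Suppose that $\phi(x,b)$ and its $b$-derivatives up to order four are bounded by $1$ for $\|b-\beta_k\|\le\rho$. Then*

$$Z_k(\phi)=\int[\phi(x,b_k)-\phi(x,\beta_k)]\,d(\mathbb P_k-P)(x)$$

*satisfies $|EZ_k(\phi)|\le Cn^{-2}$ and $EZ_k(\phi)^2\le Cn^{-2}$.*

*Proof.* Part (1) follows from Bernstein's inequality, (4) and Lemma A.1.

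In part (2), orders of magnitude refer to every fixed $L^q$ norm. The exceptional event has probability smaller than any power of $n$, so it does not affect them. Put $z=b_k-\beta_k$, which is $O(n^{-1/2})$, and $\zeta=H(\beta_k)^{-1}e_k$. Expanding (4) gives

$$z=\zeta+\zeta_2+O(n^{-3/2}),\qquad \zeta_2=-H(\beta_k)^{-1}\big(U_k\zeta+\tfrac12\nabla^2g(\beta_k)[\zeta,\zeta]\big).$$

Let $u_j=\int\partial_b^j\phi(x,\beta_k)\,d(\mathbb P_k-P)$, which is $O(n^{-1/2})$. A third-order Taylor expansion of $\phi$ yields

$$Z_k(\phi)=u_1[\zeta]+u_1[\zeta_2]+\tfrac12u_2[\zeta,\zeta]+O(n^{-2}).$$

In particular $Z_k(\phi)=O(n^{-1})$. The first term has mean zero, because $u_1$ depends only on the covariates and $\zeta$ has conditional mean zero. The next two terms are sums of products of three centered sample means, and each such product has expectation $O(n^{-2})$. □

*Proof of Theorem 4.1.* Put $\epsilon_n=\sqrt{\log N/n}$, which tends to zero. Lemma A.2(1), Hoeffding's inequality on an $n^{-1}$-net of $B$, and a union bound give

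$$\max_k\Big(\|\hat\beta_k-\beta_k\|+\|e_k\|+\sup_B\|g_k-g\|+\|A_k/n-H(\hat\beta_k)\|\Big)=O_p(\epsilon_n). \tag{5}$$

The estimate $\hat\beta_S$ is the unique zero of $\operatorname{ave}_S[g_k(b)-g_k(\beta_k)-e_k]$. Hence $\max_S\|\hat\beta_S-\beta_S\|=O_p(\epsilon_n)$ by Lemma A.1.

Let $D=\nabla\hat g-H$. Since $g$ is a candidate in the integration step, (5) gives $\operatorname{ave}\|D(\hat\beta_k)\|^2=O_p(\epsilon_n^2)$. The functions $H_Q-H_{Q'}$, $Q,Q'\in\mathcal P$, are uniformly bounded and Lipschitz on $B$. By (C4),

$$\int\|D\|^2d\Pi=O_p(\epsilon_n+K^{-c}). \tag{6}$$

These functions form a compact subset of $C(B)$, since $\mathcal P$ is weakly compact. They are real analytic on $\mathbb R^p$, so only the zero function among them vanishes on $\Theta$. Therefore (6) implies $\sup_B\|D\|=o_p(1)$. Moreover,

$$\max_S\sup_B\|\Psi_S-g+g(\beta_S)\|\le C\sup_B\|D\|+O_p(\epsilon_n).$$

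The map $\Psi_S$ is injective, so Lemma A.1 gives the first assertion.

For the second, let $B_0$ be the ball in the hypothesis. The Lipschitz bound gives

$$\sup_{B_0}\|D\|\le C\Big(\int\|D\|^2d\Pi\Big)^{1/(p+2)}=O_p(N^{-c}).$$

On each line through the center of $B_0$, the entries of $D$ extend holomorphically, with a uniform bound, to a fixed thin rectangle containing the part of the line in $B$. We use the two-constants theorem, the standard bound for analytic continuation (see [17]). A holomorphic function bounded by $1$ on a domain, and by $\epsilon$ on a segment in it, is bounded by $\epsilon^c$ on any given compact subset, where $c>0$ depends only on the geometry. Hence $\sup_B\|D\|=O_p(N^{-\theta})$ for some $\theta>0$. □

*Proof of Proposition 4.3.* Let $P\in\mathcal P$ be the mean of $P^{(k)}$. The bound (5) holds with $g$ and $H$ replaced, in cell $k$, by $g_{P^{(k)}}$ and $H_{P^{(k)}}$. Comparing $\hat g$ with $g$ in the integration step gives

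$$\operatorname{ave}\|D(\beta_k)\|^2\le2\operatorname{ave}\big\langle H_{P^{(k)}}(\beta_k)-H(\beta_k),\,D(\beta_k)\big\rangle+o_p(1).$$

For a fixed $D$, the summands on the right are independent, bounded and centered. Since $D$ ranges over a compact subset of $C(B)$, the right side is $o_p(1)$. As before, $\check\beta_{[K]}-\beta_{[K]}=o_p(1)$. The same law of large numbers shows that the pooled estimating function is $g-g(\beta_{[K]})+o_p(1)$ uniformly on $B$. Hence $\hat\beta_{[K]}-\beta_{[K]}=o_p(1)$. □

For Theorem 4.2 we need some inequalities for polynomials. Let $\mathcal V$ be the space of polynomial maps $f$ of degree at most $d$ with $\int f\,d\Pi=0$. Give it the Hilbert norm $\|f\|_{\mathcal V}^2=\int\|\nabla f\|^2d\Pi$. Let $\Theta_d$ be the $d^{-2}$-neighborhood of $\Theta$, and put

$$R(d)=\int_1^d r^{p-3}\,dr .$$

Note that $R(d)\asymp r_N$ whenever $d\asymp\log N$.

**Lemma A.3.** *Assume* (C5), *$d\ge2$ and $\|f\|_{\mathcal V}\le1$.*

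*(1) For some fixed $q>2$, $\int\|f\|^qd\Pi\le C$.*

*(2) On $\Theta_d$, $f$ and its derivatives up to order five are bounded by $d^C$.*

*(3) If $\Theta$ contains the ball of radius $\delta$ about $b$, then $\|f(b)\|^2\le C_\delta R(d)$.*

*Proof.* Part (1) is the Sobolev–Poincaré inequality.

For (2), note that $\Theta$ is a union of congruent truncated convex cones. On each cone, a polynomial $u$ of degree at most $d$ satisfies Markov's inequality $\sup\|\nabla u\|\le Cd^2\sup|u|$ [19]. Thus $|u|$ exceeds half its maximum on a set of volume $cd^{-2p}$, and $\sup|u|\le Cd^p\|u\|_{L^2}$. Repeated use of Markov's inequality bounds all derivatives on $\Theta$. Taylor's formula extends the bounds to $\Theta_d$.

For (3), let $B'$ be the ball of radius $\delta/2$ about $b$. Expand $\nabla f$ in products of Legendre polynomials on a cube of fixed small size centered at any point of $B'$. Normalized Legendre polynomials are uniformly bounded at the midpoint of their interval, so $\sup_{B'}\|\nabla f\|\le Cd^{p/2}$. The mean of $f$ over $B'$ is bounded, by (1). By [4, Lemma 7.16], $f(b)$ differs from that mean by at most

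$$C\int_{B'}\|\nabla f(u)\|\,\|u-b\|^{1-p}\,du .$$

The region $\|u-b\|\le\delta/(2d)$ contributes at most $Cd^{p/2-1}\le CR(d)^{1/2}$. The rest contributes at most $CR(d)^{1/2}$, by the Cauchy–Schwarz inequality. □

*Proof of Theorem 4.2.* With probability tending to one, $\hat\beta_k=b_k\in\Theta_d$ for all $k$. We work on this event.

We first expand $\hat g$. By Bernstein's approximation theorem, $\mu$ has polynomial approximations of degree $d$ with $C^1$ error $Ce^{-cd}$ on a given compact interval. Substituting one into the definition of $g$ gives a polynomial map $g^\circ$ with $\|g^\circ-g\|_{C^1(B)}\le CN^{-2}$, provided that $C_0$ is large.

Let $(f_j)$ be an orthonormal basis of $\mathcal V$. It has $O(d^p)$ elements. Up to an additive constant, $\hat g=g^\circ+\sum_j a_jf_j$, where $\hat\Gamma a=w$ and

$$\hat\Gamma_{jl}=\operatorname{ave}\langle\nabla f_j(b_k),\nabla f_l(b_k)\rangle,\qquad w_j=\operatorname{ave}\langle H_k(b_k)-\nabla g^\circ(b_k),\nabla f_j(b_k)\rangle .$$

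Let $\Gamma$ be the same Gram matrix with $\beta_k$ in place of $b_k$. Any power of $d$ is negligible against any positive power of $N$. Thus Lemma A.3 and (C4) give

$$\|\hat\Gamma-I\|+\|\Gamma-I\|=O(N^{-c}),\qquad \sup_{\|f\|_{\mathcal V}\le1}\operatorname{ave}\|f(\beta_k)\|^q\le C. \tag{7}$$

Put $w_j^0=\operatorname{ave}\langle U_k,\nabla f_j(\beta_k)\rangle$. The vector $w^0$ is centered, and

$$\operatorname{Cov}(w^0)\le CN^{-1}\Gamma\le CN^{-1}I. \tag{8}$$

Apply Lemma A.2(2) to a multiple of $\phi(x,b)=\dot\mu(x^Tb)\,x^T\nabla f_j(b)x$. Since the cells are independent, $\|w-w^0\|$ has $L^2$ norm at most $d^C(n^{-2}+n^{-1}K^{-1/2})$. This is $O(N^{-1/2-c})$ because $\gamma<3$. With (7) and (8), it follows that

$$\hat g=g+\text{constant}+f^0+O_p(N^{-1/2-c}),\qquad f^0=\sum_jw_j^0f_j, \tag{9}$$

in the $C^1$ norm on $\Theta_d$. In the same norm, $f^0=O_p(d^CN^{-1/2})$.

We next evaluate $\Psi_S(\beta_S)$. Write $e_S=\operatorname{ave}_Se_k$. By (4), $g(b_k)-g(\beta_k)=e_k-Z_k(\phi)$ with $\phi=x\mu(x^Tb)$. Lemma A.2(2) and (2) give

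$$\operatorname{ave}_S\,g(b_k)=g(\beta_S)+e_S+O_p\big(n^{-2}+n^{-1/2}N_S^{-1/2}\big).$$

Define the linear map $L_Sf=f(\beta_S)-\operatorname{ave}_Sf(\beta_k)$ on $\mathcal V$. By Lemma A.3(3), Hölder's inequality and (7), its norm is at most $C[r_N^{1/2}+(K/|S|)^{1/q}]$. By (8), the $L^2$ norm of $L_Sf^0$ is at most $CN^{-1/2}$ times this quantity. Substitution into (3) yields

$$\Psi_S(\beta_S)=-e_S+O_p\Big(\sqrt{r_N/N}+N_S^{-1/2}\big[(|S|/K)^{1/2-1/q}+n^{-1/2}\big]\Big). \tag{10}$$

We now identify the zero selected in the aggregation step. By (9), $\Psi_S=g-g(\beta_S)+o_p(1)$ in the $C^1$ norm on $\Theta_d$. With probability tending to one, $\Psi_S$ therefore has exactly one zero within $\delta/2$ of $\beta_S$, and this zero is $\beta_S+o_p(1)$. By (C4), some $\hat\beta_j$ equals $\beta_S+o_p(1)$. Since $\|g(b)-g(\beta_S)\|\ge c\|b-\beta_S\|$ on $B$, so does the $\hat\beta_j$ that minimizes $\|\Psi_S\|$. The selected zero is thus the one just found, and

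$$\check\beta_S-\beta_S=-[H(\beta_S)+o_p(1)]^{-1}\Psi_S(\beta_S). \tag{11}$$

For the raw data, put $v_S=\operatorname{ave}_S[g_k(\beta_k)-g_k(\beta_S)]$. It is centered by (2) and uncorrelated with $e_S$. The covariances of $e_S$ and $v_S$ are $\Sigma_S/N_S$ and $V_S/N_S$. The pooled estimating function equals $-(e_S+v_S)$ at $\beta_S$, and its derivative is $H+o_p(1)$ on $B$. Hence, under (C1)–(C4) alone,

$$\hat\beta_S-\beta_S=H(\beta_S)^{-1}(e_S+v_S)+o_p(N_S^{-1/2}). \tag{12}$$

Part (1) follows from (10)–(12). In part (2) the remainder in (10) is $o_p(N_S^{-1/2})$, and Lyapunov's theorem applies to $e_S$ and to $e_S+v_S$. □

From now on the model is logistic. Choose a cube $[-a_0,a_0]^p$ and $\eta_0>0$ such that $p_0\ge2\eta_0$ on the cube. Let $\mathcal D$ be the set of densities $p_0+\nu$, where $\nu$ is supported in the cube, $\int\nu=0$ and $\|\nu\|_{C^1}\le\eta_0$. We take $\eta_0$ so small that $\mathcal D\subseteq\mathcal P$.

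Consider one cell with parameter $\beta\in\Theta$, and let $W=(\hat\beta,A/n)$ be its saved pair. For an integrable function $w$ on the unit ball, let $G_w$ be the signed measure on $(x,y)$ under which $x$ has density $w$ and $y$ is conditionally Bernoulli with mean $\mu(x^T\beta)$. Identifying a symmetric matrix with its distinct entries, put

$$X_b(x,y)=\big(x[y-\mu(x^Tb)],\ xx^T\dot\mu(x^Tb)\big)\in\mathbb R^{\bar p},\qquad \bar p=p(p+3)/2,$$

and $\varphi_w(t,b)=\int e^{it^TX_b}dG_w$. The next lemma uses the change of variables behind the exact density formula for M-estimators [15].

**Lemma A.4.** *Fix an integer $J\ge1$. Suppose that $\|w\|_1\le\eta$ and that all derivatives of $\varphi_w$ of order less than $J$, including order zero, vanish at $(0,\beta)$. Let $p_2,\dots,p_n\in\mathcal D$. For large $n$, the image of $G_w\otimes G_{p_2}\otimes\cdots\otimes G_{p_n}$ under $W$ has total variation norm at most*

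$$C_J\,\eta\, n^{-J/2}(\log n)^{J+\bar p},$$

*uniformly in $\beta\in\Theta$.*

*Proof.* We first show that, uniformly in $f\in\mathcal D$, $\beta\in\Theta$ and $b\in B$,

$$|\varphi_f(t,b)|\le(1+\|t\|^2)^{-c}. \tag{13}$$

For a unit vector $u$ and $y\in\{0,1\}$, the analytic function $\Phi(x)=u^TX_b(x,y)$ is not constant. Indeed, its gradient at $0$ is $y-\frac12$ times the first block of $u$. If that block is zero, its Hessian at $0$ is nonzero. Hence at every $x$ some derivative of $\Phi$ of positive order is nonzero.

We use the following estimate [16, Chapter VIII, Proposition 5]. If $|\partial^\alpha\Phi|\ge c$ on a ball supporting $\psi$, with $|\alpha|=j\ge1$, then

$$\Big|\int e^{is\Phi}\psi\Big|\le C|s|^{-1/j}\big(\|\psi\|_\infty+\|\nabla\psi\|_1\big),$$

where $C$ stays bounded with the $C^{j+1}$ norm of $\Phi$. Compactness in $(x,u,b)$ and a partition of unity give $|\varphi_f(t,b)|\le C\|t\|^{-c}$. Every characteristic function satisfies $1-|\varphi(2t)|^2\le4(1-|\varphi(t)|^2)$. Iterating this gives $|\varphi_f(t,b)|\le1-c\|t\|^2$ on bounded sets, and (13) follows.

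By Taylor's theorem for $\|t\|\le1$, and trivially otherwise, $|\varphi_w(t,b)|\le C\eta(\|t\|+\rho)^J$ when $\|b-\beta\|\le\rho$. Write $(m(b),h(b))$ for the sample mean of $X_b$. By Fourier inversion, under the signed product measure this mean has a density $q_b$ with

$$\|q_b\|_\infty\le C\eta\, n^{\bar p}\int(\|t\|+\rho)^J(1+\|t\|^2)^{-c(n-1)}dt\le C\eta\, n^{\bar p/2}\rho^J. \tag{14}$$

Let $\bar H$ be the average of the $H_{p_i}(\beta)$, and let

$$\Omega=\{(b,h):\|b-\beta\|<\rho,\ \|h-\bar H\|<\rho\}.$$

Take a continuous $\chi$ with compact support in $\Omega$ and $|\chi|\le1$. Let $\delta_\epsilon$ be the uniform density on the $\epsilon$-ball in $\mathbb R^p$. For almost every sample, $m$ is injective with nonsingular derivative $-h$. Therefore

$$\int\chi(b,h(b))\,\delta_\epsilon(m(b))\det h(b)\,db$$

is bounded by $1$ in absolute value. As $\epsilon\to0$ it tends to $\chi(W)$, read as $0$ if $m$ has no zero. By dominated convergence, Fubini's theorem and (14), the integral of $\chi(W)$ has absolute value at most

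$$\sup_{\|b-\beta\|\le\rho}\|q_b\|_\infty\int_\Omega|\det h|\,db\,dh\le C\eta\,n^{\bar p/2}\rho^{J+\bar p}.$$

This is the claimed bound on $\Omega$. For the complement, replace $w$ by $|w|$. The first observation changes each sample mean by $O(1/n)$. Hoeffding's inequality and Lemma A.1 then bound the mass of $\{W\notin\Omega\}$ by $C\eta e^{-c\log^2n}$. □

**Lemma A.5.** *Let $p_0+\nu\in\mathcal D$. For large $n$, the squared Hellinger distance between the distributions of $W$ under $p_0$ and $p_0+\nu$ is at most*

$$C\big(n\|H_\nu(\beta)\|^2+n^{3/4}\|\nu\|_\infty^2\big).$$

*Proof.* Put $\eta=\|\nu\|_\infty$. For $0\le\tau\le1$, let $p_\tau=p_0+\tau\nu$ and $s=\nu/p_\tau$, with $s=0$ outside the cube. The score of $W$ with respect to $\tau$ is $E_\tau[\sum_is(x_i)\mid W]$. The Hellinger distance is at most the integral over $\tau$ of the $L^2$ norm of this score, so it suffices to bound that norm.

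Write $s=s_1+s_2$, where $s_1$ is the projection of $s$ in $L^2(p_\tau)$ on the centered entries of $xx^T\dot\mu(x^T\beta)$. The covariance matrix of these entries is uniformly nonsingular, by (13) near $t=0$. Their covariances with $s$ are the entries of $H_\nu(\beta)$. Hence $\|s_1\|_\infty\le C\|H_\nu(\beta)\|$ and $\|s_2\|_\infty\le C\eta$. The part of the score due to $s_1$ has second moment at most $Cn\|H_\nu(\beta)\|^2$.

Let $Y=E_\tau[\sum_is_2(x_i)\mid W]$ and $w=s_2p_\tau$. Then $\varphi_w(0,b)=0$ for all $b$. Also $\int X_\beta\,dG_w=0$, because the first block of $X_\beta$ has conditional mean zero and the second is orthogonal to $s_2$. Lemma A.4 therefore applies with $J=2$. Since $W$ is symmetric in the $n$ observations, it gives $E|Y|\le C\eta(\log n)^{2+\bar p}$. Jensen's inequality gives $EY^4\le C\eta^4n^2$. Consequently

$$EY^2\le(E|Y|)^{2/3}(EY^4)^{1/3}\le C\eta^2n^{3/4}.\qquad\square$$

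The last lemma constructs changes in the covariate density that have a prescribed effect on $g$.

**Lemma A.6.** *Let $m$ be a positive integer and*

$$F(b)=\int_{\|\xi\|\le m}\cos(\xi^Tb)\,\omega(d\xi), \tag{15}$$

*where the signed measure $\omega$ has total variation at most $e^m$. There is a function $\nu$ supported in $[-a_0,a_0]^p$ such that $\int\nu=0$, $\|\nu\|_{C^1}\le e^{Cm}$ and*

$$\sup_B\big(\|g_\nu-\nabla F\|+\|H_\nu-\nabla^2F\|\big)\le Ce^{-m}.$$

*Proof.* Write $\ell(t)=\log(1+e^t)=\sum_j\ell_jt^j$, so that $g_\nu$ is the gradient of $\Lambda(b)=\int\ell(x^Tb)\nu(x)\,dx$. The product formula for $\cosh$ gives

$$\ell(t)=\log2+\frac t2+\sum_{r=1,3,5,\dots}\log\Big(1+\frac{t^2}{r^2\pi^2}\Big).$$

Hence $|\ell_j|\le1$ for all $j$, and $|\ell_j|\ge2\pi^{-j}/j$ for even $j\ge2$.

Let $L$ be the radius of $B$ plus one. In this proof take $d=C_1m$. The integer $C_1$ is chosen so large that the Taylor polynomial $F_d$ of degree $d$ is within $e^{-m}$ of $F$ on the complex ball of radius $L$. For a multi-index $\alpha$ with even $j=|\alpha|\in[2,d]$, put

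$$M_\alpha=\frac{(-1)^{j/2}}{j!\,\ell_j}\int\xi^\alpha\,\omega(d\xi).$$

Put $M_\alpha=0$ for all other $\alpha$. Then $|M_\alpha|\le e^m(2\pi m)^j/j!\le e^{8m}$.

Let $u_l$ be the orthonormal Jacobi polynomials for the weight $(1-t^2)^2$ on $[-1,1]$, and let $u_{lj}$ be the coefficient of $t^j$ in $u_l$. The three-term recurrence gives $|u_{lj}|\le C^{l+1}$. Define

$$\kappa_j(t)=(1-t^2)_+^2\sum_{l\le2d}u_{lj}\,u_l(t).$$

Then $\|\kappa_j\|_{C^1}\le C^d$, and $\int t^l\kappa_j(t)\,dt=1\{l=j\}$ for $j,l\le2d$. For a constant $a\le a_0$, set

$$\nu(x)=\sum_{|\alpha|\le d}M_\alpha\prod_{i=1}^pa^{-\alpha_i-1}\kappa_{\alpha_i}(x_i/a).$$

This function has moments $M_\alpha$ for all $|\alpha|\le2d$. Moreover $\|\nu\|_1\le(C_2/a)^d$, where $C_2$ does not depend on $a$.

By the choice of the moments, the terms of $\Lambda$ of degree at most $2d$ add up to $F_d-F(0)$. If $a\sqrt pL\le\frac12$, the sum of the other terms is bounded on the complex ball by

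$$2\|\nu\|_1(a\sqrt pL)^{2d}\le2(C_2pL^2a)^d .$$

Fix $a$ so small that this is at most $2e^{-d}$. Cauchy's estimates give the stated approximation, and $\|\nu\|_{C^1}\le C^d\le e^{Cm}$. □

*Proof of Theorem 5.1.* Let $P_1$ have density $p_0+\nu\in\mathcal D$, and let $\beta^{(j)}$ be the value of $\beta_{[K]}$ under $P_j$. By (C4), $\beta^{(0)}=\beta^*+O(K^{-c})$. Since $g_{P_1}$ is 1-Lipschitz, (2) gives

$$\|\beta^{(1)}-\beta^{(0)}\|\ge\|g_\nu(\beta^{(0)})-\operatorname{ave}g_\nu(\beta_k)\|. \tag{16}$$

Suppose that the right side exceeds $2ca_N$, and that the two joint distributions of the saved pairs are within total variation distance $\frac14$. No value of $T$ is within $ca_N$ of both targets, so the two error probabilities add up to at least $\frac34$. Then $a_N$ is a lower rate. The statement about $\hat\beta_{[K]}$ follows from (12). It remains to construct $\nu$.

*Part (1).* Fix $J>2\gamma+2$. For $\beta\in\Theta$, consider the derivatives of $E(e^{it^TX_b}\mid x)$ of order less than $J$ at $(t,b)=(0,\beta)$. Let $\mathcal L_\beta$ be the span of their real and imaginary parts, as functions of $x$. This space is finite dimensional and contains the constants. Its elements are polynomials in $x$ and $\mu(x^T\beta)$. Put $\mathcal L=\sum_{\beta\in\Theta}\mathcal L_\beta$ and

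$$\phi(x)=x_1\Big[\mu(x^T\beta^*)-\int\mu(x^T\beta)\,d\Pi(\beta)\Big].$$

We claim that $\phi\notin\mathcal L$. Suppose otherwise, and restrict to a line $x=tv$. Choose $v$ with $v_1\neq0$, $v^T\beta^*\neq0$ and $|v^T\beta|\ne|v^T\beta^*|$ for all $\beta\in\Theta$. We have $\mu(-t)=1-\mu(t)$, and every polynomial in $\mu$ is a linear combination of $1,\mu,\dot\mu,\dots$. We therefore obtain an identity

$$q_0(t)+\sum_a\sum_{l\ge0}q_{al}(t)\,\mu^{(l)}(at)=0,$$

where the sums are finite, the $a$ are distinct positive numbers, and the $q$ are polynomials. The coefficient with $a=|v^T\beta^*|$ and $l=0$ is $\pm v_1t$, so not all $q_{al}$ vanish.

Take the largest $a$ with a nonzero $q_{al}$, and then the largest such $l$. For every large prime $r$, this term has a pole of order $l+1$ at $t=i\pi r/a$. A term with $a'<a$ can have a pole there only if $ra'/a$ is an integer, which happens for at most one prime $r$. So the pole cannot cancel, and the claim follows.

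Let $\chi\ge0$ be a nonzero smooth function supported in the cube. Let $\phi_{\mathcal L}$ be the projection of $\phi$ on $\mathcal L$ in $L^2(\chi\,dx)$. Take $\nu$ to be a small positive multiple of $\chi(\phi-\phi_{\mathcal L})$. Then $\nu$ is orthogonal to $\mathcal L$, and $\int\nu\phi>0$ by the claim and analyticity. The first coordinate of the vector on the right of (16) converges to $\int\nu\phi$.

Write $G_{p_0+\nu}^{\otimes n}-G_{p_0}^{\otimes n}$ as a telescoping sum of $n$ products, each with one factor $G_\nu$. Lemma A.4 applies to each product. The total variation distance over all cells is therefore at most $CKn^{1-J/2}(\log n)^{J+\bar p}$, which tends to zero.

*Parts (2) and (3).* Let $m=\lfloor c_0\log n\rfloor$ for a small constant $c_0$. Suppose that $F$ has the form (15), where $\omega$ has total variation at most $m^C$. Suppose also that

$$\Delta:=\Big\|\nabla F(\beta^*)-\int\nabla F\,d\Pi\Big\|\ge c,\qquad \operatorname{ave}\|\nabla^2F(\beta_k)\|^2\le\mathcal E,\qquad \mathcal E\ge e^{-2m}.$$

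Let $\nu$ be the function of Lemma A.6 multiplied by $\epsilon=c_1(N\mathcal E)^{-1/2}$, with $c_1\le1$. If $c_0$ is small, then $\|\nu\|_{C^1}\le N^{-1/2}n^{1/10}\to0$. Thus $p_0+\nu\in\mathcal D$ for large $n$, and $P_1\to P_0$. By Lemma A.5, the squared Hellinger distance over all cells is at most

$$CN\epsilon^2\mathcal E+CKn^{3/4}N^{-1}n^{1/5}=Cc_1^2+Cn^{-1/20}.$$

For small $c_1$, the total variation distance is eventually below $\frac14$. The derivatives of $F$ up to order three are bounded by $m^C$, so by (C4) the right side of (16) is $\epsilon(\Delta+o(1))$. Hence $\Delta/\sqrt{N\mathcal E}$ is a lower rate.

For part (2), split $\Theta^*$ into disjoint nonempty compact sets $\Theta_1$ and $\Theta_2$ with $\beta^*\in\Theta_1$. Then $\Pi(\Theta_2)>0$. Since $\Theta^*$ and $-\Theta^*$ are disjoint, there is an even, smooth, compactly supported function that vanishes near $\Theta_1$ and equals the first coordinate near $\Theta_2$. Convolve it with the $\mathcal N(0,m^{-1}I_p)$ density, remove the frequencies $\|\xi\|>m$, and call the result $F$.

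Gaussian convolution preserves affine functions. The two operations therefore change the first two derivatives on $\Theta^*$ by at most $Ce^{-cm}$, where we may take $c\le1$. Thus $\Delta\to\Pi(\Theta_2)$, and we may take $\mathcal E=Ce^{-2cm}$. The resulting lower rate is $N^{-1/2}e^{cm}$, which has order $N^{-1/2+\theta'}$ for some $\theta'>0$.

For part (3) with $p=1$, take $F(b)=\cos(\pi b/(2\beta^*))$. Its derivative has an extreme value at $\beta^*$, and $\Pi$ has a density. Hence $\Delta$ is a positive constant, and we may take $\mathcal E=C$.

For $p\ge2$, put

$$F_0(u)=\int_{1\le\|\xi\|\le m}\frac{\xi_1\sin(\xi^Tu)}{\|\xi\|^4}\,d\xi,\qquad F(b)=F_0(b-\beta^*)-F_0(b+\beta^*).$$

The addition formula for the sine shows that $F$ has the form (15). In polar coordinates,

$$\partial_1F_0(u)=\int_1^mr^{p-3}\sigma(ru)\,dr,\qquad \sigma(u)=\int_{\|v\|=1}v_1^2\cos(v^Tu)\,dv .$$

Here $\sigma(0)>0$, and $\sigma(u)\to0$ as $\|u\|\to\infty$. Since $R(m)\to\infty$ and $\beta^*\neq0$, it follows that $\partial_1F(\beta^*)=[\sigma(0)+o(1)]R(m)$. Plancherel's theorem gives

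$$\int_{\mathbb R^p}\big(\|\nabla F\|^2+\|\nabla^2F\|^2\big)\le CR(m).$$

As $\Pi$ has a bounded density, $\|\int\nabla F\,d\Pi\|\le CR(m)^{1/2}$, so $\Delta\ge cR(m)$. By (C4) we may take $\mathcal E=CR(m)$. The lower rate is $\sqrt{R(m)/N}\asymp\sqrt{r_N/N}$. □

*Proof of Theorem 5.2.* For $\beta\in\Theta\setminus\{\pm\beta^*\}$, put $\phi_\beta(x)=x_1[\mu(x^T\beta^*)-\mu(x^T\beta)]$. The argument for Theorem 5.1(1) shows that $\phi_\beta\notin\mathcal L_\beta$. It produces $\nu_\beta$, orthogonal to $\mathcal L_\beta$, with $p_0+\nu_\beta\in\mathcal D$ and $\int\nu_\beta\phi_\beta>0$.

Choose a point of $\Theta\setminus\{\pm\beta^*\}$ at which $\dim\mathcal L_\beta$ is largest. Near this point in $\Theta$ the dimension is constant, so the projection on $\mathcal L_\beta$ is continuous in $\beta$. We may therefore arrange that $\int\nu_\beta\phi_\beta\ge c$ on a relatively open neighborhood $O$ of the point. By (C4), the fraction of cells with $\beta_k\in O$ is eventually bounded away from zero.

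Compare two models. In the first, every cell has covariate density $p_0$. In the second, the cells with $\beta_k\in O$ have density $p_0+\nu_{\beta_k}$ instead. By Lemma A.4 and telescoping, the total variation distance between the two distributions of the saved pairs tends to zero.

In the first model $\hat\beta_{[K]}\to\beta^*$ in probability. In the second, the first coordinate of the pooled estimating function at $\beta^*$ is at least $c+o_p(1)$. That function is 1-Lipschitz, so its zero stays away from $\beta^*$. No rule can approximate $\hat\beta_{[K]}$ consistently in both models. □
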